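\documentclass[aps,prb,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pt}{\tilde{p}}
\newcommand{\tap}{{\sc tap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pf}{\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Survival of the fragile states under cooling in the spherical
$3+4$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The most numerous \tap\ states of a spherical multi-$p$-spin model break
supersymmetry and are regarded as fragile. We ask what a finite cooling
does to them. For every mixture of $3$- and $4$-spin interactions and every
starting temperature $T_0\le T_d$, we prove that with high probability all
but an exponentially small fraction of the states (\tap\ minima with
self-overlap above the marginal value) can be followed down to $T=0$, where
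their Hessian has a gap. The outcome depends on the mixture. In a $p$-spin
model with a sufficiently weak $r$-spin term, $r>p\ge3$, a typical state
either reaches $T=0$ or first turns marginal, when its self-overlap has grown
by a factor that tends to $(2r/p-1)^{2/(r-p)}$ as the perturbation vanishes.
Both results rest on rigorous equations for following a state that need not
be an equilibrium one.
\end{abstract}

\maketitle

A mean-field glass has exponentially many metastable states, and its
response to a cooling depends on what happens to each of them. In the
spherical single-$p$-spin model a change of temperature only rescales the
magnetizations of a state \cite{KPV}. When interactions of several orders
are present, states move, cross, appear and disappear.

Capone, Castellani, Giardina and Ricci-Tersenghi \cite{CCGR}, building on
Ref.~\onlinecite{BFP}, studied this in a model with $3$- and $4$-spin
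interactions. They found that a state which is at equilibrium just below the
dynamical temperature $T_d$ becomes marginal at a positive temperature
$T_{\rm ag}$. They also recalled that the model has two kinds of states
\cite{AGC}. Those below the threshold free energy, which include the
equilibrium ones, are supersymmetric and robust. Those above it, which are
the vast majority, break supersymmetry and are fragile. The accepted picture
of a fragile state is a minimum about to merge with a saddle
\cite{ABM,CGP,MLC}.

Since even the robust states can lose their stability on cooling, it is
natural to ask how many of the states present at a given temperature ever
reach $T=0$. To our knowledge this has not been considered. The
minimum--saddle picture concerns only infinitesimal perturbations. The work
on following states \cite{BFP,CCGR,Sun,FFR,BC} deals with states selected by
a Boltzmann weight, and these are exponentially rare. The two-point
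complexity of Ref.~\onlinecite{KD} allows a general reference state, but
both points are at $T=0$. On the rigorous side, Ben Arous, Subag and
Zeitouni \cite{BSZ} continued the deepest minima of nearly pure models over
a range of very low temperatures, and Dembo and Subag \cite{DS} derived the
dynamical equations for a thermalized initial condition.

We prove that in every $3+4$ model, at every $T_0\le T_d$, almost all the
states reach $T=0$ and are strictly stable when they get there. Thus in the
example of Ref.~\onlinecite{CCGR} the typical fragile state remains stable
at all the temperatures where the equilibrium state has ceased to be so. A
numerical evaluation of our formulas for that example shows that it also
crosses the threshold level on its way. For a weakly perturbed $p$-spin
model we find when a typical state turns marginal. Its life span has a
finite limit as the perturbation is removed, although no state turns
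marginal on cooling in the unperturbed model. These statements hold for
typical samples, not only on average.

In Section~\ref{sec:model} we define the model and what it means to follow a
state. Section~\ref{sec:follow} gives the equations for the motion of a
state, which are proved in Appendix~\ref{app:follow}. In
Section~\ref{sec:typ} we apply them to the most numerous states, using a
count proved in Appendix~\ref{app:count}. Section~\ref{sec:cool} contains
the two main results, and Section~\ref{sec:end} a summary and some open
questions.

\section{The model}\label{sec:model}

We take $f(q)=\frac12\sum_r c_r^2q^r$, a finite sum over $r\ge3$ with at
least two nonzero terms. We write the magnetizations as
$\underline m=\sqrt N x$, with self-overlap $q=|x|^2$, and set
\begin{equation}
h(x)=-\frac{\mathcal H\{\sqrt Nx\}}{N}
=\sum_r\frac{c_r}{\sqrt{2N}}\langle G^{(r)},x^{\otimes r}\rangle\;,\qquad
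\E\,h(x)h(x')=\frac{f(x\cdot x')}{N}\;.
\end{equation}
The tensors $G^{(r)}$ have independent standard Gaussian entries. An event
holds {\it with overwhelming probability} (w.o.p.) if its probability is at
least $1-e^{-cN}$ for large $N$. Here and below $c,C$ are positive constants
independent of $N$. We call $\mathcal K$ the event that all the derivatives
of $h$ have operator norm at most $C$ on $|x|\le2$. By the usual net bound
for Gaussian tensors it holds w.o.p.\ if $C$ is large.

We shall often use
\begin{equation}
k(q)=\frac{qf''(q)}{f'(q)}=e^{2\alpha(q)}\;.
\end{equation}
This is the mean of $r-1$ under weights proportional to $rc_r^2q^{r-1}$, and
$qk'$ is the variance. Hence $k>2$ and $k'>0$.

The \tap\ free energy density is
\begin{equation}
F_T(x)=-h(x)-\frac T2\log(1-q)-\frac1{2T}\left[f(1)-f(q)-(1-q)f'(q)\right].
\end{equation}
Its stationary points solve $\nabla h(x)=\mu x$ with
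$\mu=\mu_T(q)=1/\chi+\chi f''(q)$ and $\chi=(1-q)/T$. We measure the
distance from marginality by a parameter $\theta$:
\begin{equation}\label{param}
\chi\sqrt{f''(q)}=e^{-\theta}\;,\qquad
\mu=2\sqrt{f''(q)}\cosh\theta\;,\qquad
T=(1-q)\sqrt{f''(q)}\,e^{\theta}\;.
\end{equation}
The last relation defines $\theta_T(q)$, and the marginal overlap $q_m(T)$
is the largest zero of $\theta_T$. Recall that $T_d^2=\max_q(1-q)f'(q)/q$.
At a maximizer $q_d$ one has $k=1/(1-q_d)$, so $\theta_{T_d}(q_d)=0$.
Therefore $q_m(T)$ exists for $0<T\le T_d$, and $q_m(T)\ge q_d$. A
{\it state} at temperature $T$ is a local minimum of $F_T$ with $q>q_m(T)$.

A solution of $\nabla h=\mu x$ is a critical point of $h$ on a sphere. Its
{\it gap} is the lowest eigenvalue of $\mu-\nabla^2h$ restricted to
$x^\perp$. A {\it branch} is a smooth curve $x(q)$ of critical points with
positive gap and $|x(q)|^2=q$. By the implicit function theorem two branches
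that meet coincide. If the multiplier satisfies $\mu(q)>2\sqrt{f''(q)}$,
then (\ref{param}) assigns to each point of the branch a parameter
$\theta_N(q)>0$ and a temperature $T_N(q)$ at which it solves the \tap\
equations.

Differentiating along the branch gives $(\nabla^2h-\mu)x'=\mu'x$ and
$x\cdot x'=\frac12$. Since $\nabla^2F_T=\mu-\nabla^2h+2\mu_T'xx^{\top}$, we
get $\nabla^2F_T\,x'=(\mu_T'-\mu')x$. So the Hessian of $F_T$ splits into
its restriction to $x^\perp$, which is positive, and the number
\begin{equation}\label{soft}
x'\cdot\nabla^2F_T\,x'=\tfrac12(\mu_T'-\mu')
=-\sqrt{f''}\,\sinh\theta_N\,\frac{T_N'}{T_N}\;.
\end{equation}
Thus $x(q)$ is a nondegenerate minimum of $F_{T_N(q)}$ exactly when
$T_N'(q)<0$.

We say that a state at $T_0$ {\it can be followed down to $T_1$} if it
starts a branch with $\theta_N>0$ on which $T_N$ goes from $T_0$ to $T_1$,
with $T_N'<0$ after the starting point. For $T_1=0$ the branch ends at
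$q=1$, in a nondegenerate local minimum of the Hamiltonian on the sphere. A
property holds for {\it almost all states} if w.o.p.\ it holds for all but a
fraction $e^{-cN}$ of them.

\section{Following a state}\label{sec:follow}

Fix $q_0\in(0,1)$, $\theta_0>0$ and a point $x_0$ with $|x_0|^2=q_0$. Let
$\chi_0,\mu_0$ be given by (\ref{param}). We condition $h$ on
$\nabla h(x_0)=\mu_0x_0$ and, if we wish, on the value of $h(x_0)$. We call
such a choice a {\it class}. The conditional mean of $h(x)$ depends only on
$\pt=x\cdot x_0$, and equals
\begin{equation}
W(\pt)=y f(\pt)+\nu\,\pt f'(\pt)\;.
\end{equation}
The constants are fixed by $W'(q_0)=\mu_0$ together with $W(q_0)=h(x_0)$, or
with $y=0$ if the energy is left free.

The {\it trajectory} of the class is the solution $\pt(q),\chi(q)$ of
\begin{equation}\label{traj}
\left\{
\begin{array}{rcl}
\displaystyle\frac{\pt}{q_0\chi}+\chi\,\frac{f'(\pt)f''(\pt)}{f'(q_0)}
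&=&W'(\pt)\\[3mm]
\displaystyle q-\frac{\pt^2}{q_0}&=&\displaystyle
\chi^2\left[f'(q)-\frac{f'(\pt)^2}{f'(q_0)}\right]
\end{array}\right.
\end{equation}
that starts from $\pt=q=q_0$, $\chi=\chi_0$. At that point the Jacobian with
respect to $(\pt,\chi)$ is a nonzero multiple of $(1-e^{-2\theta_0})^2$, so
the solution is locally unique and analytic. It defines $\theta(q)$ and
$T(q)$ through (\ref{param}), and an energy $-e(q)$ with
\begin{equation}\label{energy}
e=W(\pt)+\frac{q-\pt^2/q_0}{\chi}\;.
\end{equation}
The trajectory is {\it regular} on $[q_0,\bar q]$ if it continues over this
interval with nonzero Jacobian and with $\pt,\chi,\theta>0$.

On a regular trajectory $q>\pt^2/q_0$ for $q>q_0$. Indeed, by
Cauchy--Schwarz,
\begin{equation}\label{CS}
f'(\pt)^2\le f'(q_0)\,f'(\pt^2/q_0)\;,
\end{equation}
with equality only if $\pt=q_0$. So the second of Eqs.~(\ref{traj}) allows
$q=\pt^2/q_0$ only at the start. It also says that $t-\chi^2f'(t)$ is at
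least as large at $t=q$ as at $t=\pt^2/q_0$. Near the start this function is
increasing, which fixes the sign.

\begin{theorem}\label{thm:follow}
Suppose that the trajectory of a class is regular on $[q_0,\bar q]$, with
$\bar q\le1$. There is $\gamma>0$ such that, for every $\epsilon>0$, the
following holds w.o.p.\ under the conditional law. The point $x_0$ starts a
branch on $[q_0,\bar q]$ with gap at least $\gamma$, and the functions
$x(q)\cdot x_0$, $h(x(q))$, $\theta_N$, $T_N$ are within $\epsilon$ of
$\pt$, $e$, $\theta$, $T$ in the $C^2$ norm. The constants are uniform over
a neighbourhood of the class.
\end{theorem}

The proof is in Appendix~\ref{app:follow}. As a check, consider the
equilibrium states at $T'=1/\beta'$. They have
$\beta'^2f'(q_0)=q_0/(1-q_0)$, $y=\beta'$ and $\nu=\beta'(1-q_0)/q_0$. The
first of Eqs.~(\ref{traj}) then factorizes, and the system becomes
$\pt=\chi\beta'f'(\pt)$, $q-\pt^2=\chi^2f'(q)$. These are the equations that
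govern the range $T>T_{\rm ag}$ in Refs.~\onlinecite{BFP,CCGR}. The most
numerous states have $y=0$ instead.

\section{The typical states}\label{sec:typ}

\subsection{Their number}

We use the Kac--Rice formula \cite{AT,AB}. The block of $\nabla^2h(x)$ on
$x^\perp$ is independent of $h(x)$ and $\nabla h(x)$. It is a GOE matrix
with spectral edge $2\sqrt{f''}$. Let $A$ be a symmetric Gaussian matrix
with $\Prob(\|A\|>C+t)\le e^{-cNt^2}$, having a principal block of bounded
codimension equal to $\mu$ minus such a GOE matrix. Then, locally uniformly
in $\theta\ge0$,
\begin{equation}\label{det}
\frac1{2N}\log\E\,(\det A)^2\le
\tfrac12\log f''+\theta+\tfrac12e^{-2\theta}+o(1)\;.
\end{equation}
This standard bound follows by replacing $\log|t|$ with
$\log\max(|t|,\eta)$, using interlacing and the concentration of Lipschitz
spectral statistics at speed $N^2$ \cite{AGZ}, and letting $\eta\to0$.

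The gradient has covariance $(f'+f''xx^\top)/N$. Its density at $\mu x$,
times the area of the sphere, has exponential rate
$\frac12+\frac12\log(q/f')-(1+\tanh\alpha)\cosh^2\theta$. Adding (\ref{det})
gives the complexity
\begin{equation}\label{Sigma}
\Sigma(q,\theta)=\alpha+\theta-\cosh^2\theta\,(\tanh\alpha+\tanh\theta)\;,
\qquad\alpha=\alpha(q)\;,
\end{equation}
which decreases with $\theta\ge0$. It bounds the rate of the mean number of
critical points on a given sphere. With $\theta=\theta_T(q)$ it also bounds
the rate of the mean number of stationary points of $F_T$. By
Cauchy--Schwarz, restricting either count to points with a property of
conditional probability at most $e^{-cN}$ lowers the bound by $c/2$. The
converse that we need is proved in Appendix~\ref{app:count}.

\begin{lemma}\label{lem:count}
Let $0<q<1$, $\theta>0$ and $\Sigma(q,\theta)>0$. For every $\epsilon>0$,
w.o.p.\ the sphere $|x|^2=q$ carries at least
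$e^{N(\Sigma(q,\theta)-\epsilon)}$ critical points whose parameter is within
$\epsilon$ of $\theta$.
\end{lemma}

Fix $0<T_0\le T_d$. Along $\theta=\theta_{T_0}(q)$ we have
\begin{equation}\label{dSigma}
\frac{d\Sigma}{dq}=\cosh^2\theta\,(\tanh\alpha+\tanh\theta)
\left[\alpha'(\tanh\alpha-\tanh\theta)-2\theta_{T_0}'\tanh\theta\right].
\end{equation}
Both $\Sigma$ and this derivative are positive at $q_m$, and
$\Sigma\to-\infty$ as $q\to1$. So the maximum $\Sigma_*$ over $[q_m,1)$ is
positive and is attained in the interior. Since
$2\theta_{T_0}'=2/(1-q)-(k-1)/q-2\alpha'$, a maximizer $q_*$ solves
\begin{equation}\label{crit}
\frac{2}{1-q}=\frac{k-1}{q}
+\alpha'\left(1+\frac{\tanh\alpha}{\tanh\theta_{T_0}}\right).
\end{equation}
The {\it typical class} has $q_0=q_*$, $\theta_0=\theta_{T_0}(q_*)$ and free
value of $h(x_0)$, so that $y=0$. From $\Sigma_*>0$ we get
$\cosh^2\theta_0<\alpha/\tanh\alpha<\cosh^2\alpha$, that is
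$\theta_0<\alpha(q_0)$.

\subsection{Their trajectory}

For the typical class we define $a,v,\kappa,\delta,M,\vartheta$ by
\begin{equation}
\pt=q_0a\;,\quad q=q_0a^2(1+v)\;,\quad
\kappa=k(\pt)=k_0+\delta\;,\quad
M+\kappa=\kappa e^{2\vartheta}=\frac{a^2q_0f'(q_0)}{\chi^2f'(\pt)^2}\;,
\end{equation}
where $k_0=k(q_0)$. Equations (\ref{traj}) become
\begin{equation}\label{red}
\frac{\cosh\vartheta}{\cosh\alpha(\pt)}
=\frac{\cosh\theta_0}{\cosh\alpha(q_0)}\;,\qquad
1+(M+\kappa)v=\Phi\equiv\frac{f'(q)f'(q_0)}{f'(\pt)^2}\;.
\end{equation}
We take $a\ge1$ as the parameter. The first equation determines
$\vartheta\ge\theta_0$ and $M>0$. As
$M^2/(M+\kappa)=4\kappa\sinh^2\vartheta$, it can be written
\begin{equation}\label{Mid}
\frac{M^2}{M+\kappa}=\frac{4\delta\,(\kappa k_0-1)}{(1+k_0)^2}
+4\kappa\sinh^2\theta_0\,\frac{\cosh^2\alpha(\pt)}{\cosh^2\alpha(q_0)}\;.
\end{equation}
The second equation reads $Mv=R$, where $R=\Phi-1-\kappa v=\sum_iR_iv^i$.
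The coefficients $R_i(a)$ are nonnegative. For $R_0$ this is (\ref{CS}), and
$R_1=(1+R_0)k(q_0a^2)-\kappa$. Set
\begin{equation}
\Lambda=M-\partial_vR=(M+\kappa)(1-e^{-2\theta})\;.
\end{equation}
At a root $v\Lambda=R-v\,\partial_vR$. Hence $v\ge0$ and $\Lambda\ge0$ imply
\begin{equation}\label{stab}
\sum_{i\ge2}(i-1)R_iv^i\le R_0\;,\qquad Mv\le2R_0+R_1v\;,
\end{equation}
with equality in the first relation if $\Lambda=0$.

The root $v(a)$ with $v(1)=0$ continues analytically on a maximal interval
$[1,a_\dagger)$ on which $\Lambda>0$, and it is positive for $a>1$. By
(\ref{stab}) it is bounded when $a$ is, and by concavity it is the only
nonnegative root with $\Lambda\ge0$. So if $a_\dagger<\infty$ it tends to a
root with $\Lambda=0$, and the trajectory turns marginal there.

Let a dot stand for $a\,d/da$. Differentiating (\ref{red}) and
$T=(1-q)/\chi$ we find
\begin{eqnarray}
\zeta\;\equiv\;\frac{\dot M+\dot\kappa}{2(M+\kappa)}
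&=&\frac{\dot\kappa}{2\kappa}
\left(1+\frac{\tanh\alpha(\pt)}{\tanh\vartheta}\right)
=\frac{(M+\kappa-1)\,\dot\kappa}{(1+\kappa)M}\;,\label{zeta}\\
\tfrac12\Lambda\,\dot v&=&\Phi\,[k(q)-\kappa]-\zeta v(M+\kappa)\;,
\label{vdot}\\
\frac{\dot T}{T}&=&B-\frac{q}{1-q}\left(2+\frac{\dot v}{1+v}\right),
\qquad B\equiv\kappa-1+\zeta\;.\label{Tdot}
\end{eqnarray}
At $a=1$ we have $\dot v=0$, and (\ref{crit}) says that
$B(1)=2q_0/(1-q_0)$. Hence $T'(q_*)=0$. By (\ref{soft}) this is the zero
mode expected of a fragile state. The next theorem gives conditions under
which cooling removes it.

\begin{theorem}\label{thm:typ}
Let $0<T_0\le T_d$ and suppose that the maximizer $q_*$ is unique. Let
$1<\bar a<a_\dagger$ with $\bar q=q(\bar a)\le1$, and suppose that
\begin{equation}\label{criterion}
\dot v\ge0\quad\mbox{and}\quad B(a)\le aB(1)\qquad\mbox{on }[1,\bar a]\;.
\end{equation}
There is $\gamma>0$ such that, for every $\epsilon>0$, w.o.p.\ the number of
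states at $T_0$ lies between $e^{N(\Sigma_*-\epsilon)}$ and
$e^{N(\Sigma_*+\epsilon)}$. Almost all of them can be followed until their
self-overlap is $\bar q$, with gap at least $\gamma$, and with overlap,
energy, $\theta_N$ and $T_N$ within $\epsilon$ of those of the typical
trajectory.
\end{theorem}

\pf The Jacobian of (\ref{traj}) with respect to $(q,\chi)$ is a nonzero
multiple of $M\Lambda$, and $\dot q>0$. So the Jacobian with respect to
$(\pt,\chi)$ does not vanish, and the trajectory is regular on
$[q_*,\bar q]$. Since $q\ge q_0a^2$, we have $aB(1)\le2q/[a(1-q)]$. Then
(\ref{Tdot}) gives $\dot T\le-2q(1-1/a)/\chi$, whence
$T'(q)\le-c(q-q_*)$. As $T'(q_*)=0$, there is $q_1\in(q_*,\bar q)$ such that
$T''<0$ on a neighbourhood of $[q_*,q_1]$ and $T'<0$ on $[q_1,\bar q]$.

Call a critical point {\it good} if its class lies in a small neighbourhood
$U$ of the typical class and the conclusion of Theorem~\ref{thm:follow}
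holds for it with a small tolerance. We fix $U$ and the tolerance so that
the branch of a good point is within $\epsilon$ of the typical trajectory,
and has $\theta_N>0$, $T_N''<0$ up to $q_1$, $T_N'<0$ from $q_1$ on, and
$T_N(\bar q)<T_0$. If a good point is a state, then $T_N'\le0$ at the start
by (\ref{soft}). Hence $T_N'<0$ afterwards, and the state can be followed.

On $\mathcal K$ the multiplier $\mu$ is bounded, so all states have
$q\le1-c$. By the Kac--Rice bound and Markov's inequality, w.o.p.\ there are
at most $e^{N(\Sigma_*+\epsilon)}$ states. Moreover, for some $c_0>0$, at
most $e^{N(\Sigma_*-c_0)}$ of them are not good. Outside $U$ this holds
because $q_*$ is the only maximizer, and inside $U$ by
Theorem~\ref{thm:follow}. The same bound holds for the critical points on
the sphere $|x|^2=q_*$ that have class in $U$, have $\theta>\theta_0$ and
are not good.

Now apply Lemma~\ref{lem:count} on that sphere, with $\theta$ slightly above
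$\theta_0$. For any $\eta\in(0,c_0)$ it yields w.o.p.\ at least
$e^{N(\Sigma_*-\eta)}$ good points with $T_N(q_*)>T_0$. On each of their
branches $T_N$ takes the value $T_0$, at a point where $T_N'<0$. These
points are distinct states. Taking $\eta<\min(\epsilon,c_0/2)$ completes the
proof.\epf

\section{The cooling}\label{sec:cool}

\subsection{The $3+4$ model}

\begin{theorem}\label{thm:34}
Let $f(q)=\frac12(c_3^2q^3+c_4^2q^4)$ with $c_3c_4\ne0$, and let
$0<T_0\le T_d$. Almost all the states at $T_0$ can be followed down to
$T=0$, with a gap bounded below uniformly in $N$. For any $\epsilon>0$,
almost all of them end with an energy density within $\epsilon$ of $-e(1)$,
where $e$ is given by (\ref{energy}) for the typical class.
\end{theorem}

\pf We verify the hypotheses of Theorem~\ref{thm:typ} with $\bar q=1$.

{\it Uniqueness of $q_*$.} Write $f'=g_3q^2+g_4q^3$. The function
$(1-q)f'/q$ is log-concave, so $k(q)\le1/(1-q)$ for $q\ge q_d$. In
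particular $q>1/2$ there, and $\theta_{T_0}'>1/(1-q)-1/q>0$. The functions
$(k-1)/q$,
\[
\alpha'=\frac{g_3g_4}{2(g_3+g_4q)(2g_3+3g_4q)}\qquad\mbox{and}\qquad
\alpha'\tanh\alpha=\alpha'\,\frac{g_3+2g_4q}{3g_3+4g_4q}
\]
are decreasing. So the right side of (\ref{crit}) decreases while the left
side increases.

{\it Notation.} Put $k_0=2+\lambda$ with $0<\lambda<1$, and
$d^2=\lambda(1-\lambda)$, $b=a-1$, $L=1+\lambda b$. Then
$f'(\pt)=a^2Lf'(q_0)$, and
\begin{gather}
\kappa=2+\frac{\lambda a}{L}\;,\qquad\delta=\frac{d^2b}{L}\;,\qquad
\dot\kappa=\frac{d^2a}{L^2}\;,\qquad
\Phi\,[k(q)-\kappa]=(1+v)^2\,\dot\kappa\,\frac{b+av}{L}\;,\label{34a}\\
L^2R=d^2b^2+d^2b(1+3b)v+(1-\lambda+3\lambda a^2)v^2+\lambda a^2v^3\;.
\end{gather}
We work on the part of the trajectory with $q\le1$. Since
$k_0\le1/(1-q_0)$, on this part
\begin{equation}\label{range}
a^2(1+v)-1\le\frac1{1+\lambda}\;,\qquad\mbox{so that}\qquad
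a^2<2\;,\quad b<\frac5{12}\;,\quad b\le\frac1{2(1+\lambda)}\;.
\end{equation}
The ratio $(\kappa t-1)/(1+t)^2$ decreases for $t\in[2,\kappa]$. So
(\ref{Mid}) gives
\begin{equation}\label{Mlow}
M^2\ge4\omega\delta\,(M+\kappa)\;,\qquad
\omega=\frac{\kappa-1}{\kappa+1}\ge\frac13\;.
\end{equation}

{\it The bound on $B$.} Both $(\kappa-1)/a$ and $\dot\kappa/(\kappa a)$
decrease with $a$. By (\ref{red}) and $\theta_0<\alpha(q_0)$, we have
$\tanh^2\vartheta/\tanh^2\alpha(\pt)=1-{\rm const}/\sinh^2\alpha(\pt)$ with
a positive constant, and this increases with $a$. By (\ref{zeta}), $B/a$
decreases.

{\it The sign of $\dot v$.} By (\ref{stab}),
$Mv\le\delta[2b+(1+3b)v]/L\le2\delta(b+av)/L$. With (\ref{zeta}) this gives
\[
\zeta v(M+\kappa)\le\dot\kappa\,\frac{b+av}{L}\times
\frac{2\delta(M+\kappa-1)(M+\kappa)}{(1+\kappa)M^2}\;.
\]
If $M\le\kappa-1$, the last factor is at most $1$ by (\ref{Mlow}). If
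$M>\kappa-1$, it is at most $4\delta\le b<1$. Now (\ref{vdot}) and
(\ref{34a}) give $\dot v\ge0$.

{\it No marginal point has $q\le1$.} Suppose that $\Lambda=0$ at such a
point. Equality in the first relation of (\ref{stab}) gives $v=\varrho b$,
where
\[
\varrho=d/\sqrt J\;,\qquad
J=1-\lambda+3\lambda a^2+2\lambda a^2v\ge1+2\lambda\;.
\]
Here $\varrho\le2/5$, because $25\lambda^2-17\lambda+4>0$. The second
relation of (\ref{stab}), together with
$2\omega\delta\ge\frac23d^2b/L^2$, gives
\[
M-2\omega\delta\le\frac{2db\sqrt J}{L^2}\,Y\;,\qquad
Y=1+\varrho\left(\frac16+\frac{3b}2\right).
\]
On the other hand (\ref{Mlow}) gives
$M-2\omega\delta\ge2\sqrt{\omega\delta\kappa}$. Therefore
\begin{equation}\label{contra}
\omega\kappa\le bY^2\,\frac{J}{L^3}\;.
\end{equation}
We bound the three quantities in turn. First,
\[
\omega\kappa\ge\frac{(1+\lambda)(2+\lambda)}{3+\lambda}
\ge\frac{6+7\lambda}{9}\;.
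\]
Second, $9Y^2-5[2+b+\varrho(1+2b)]$ is convex in $b$ and in $\varrho$
separately. It is negative at the four corners of
$[0,\frac5{12}]\times[0,\frac25]$, the closest case being $15.6025<15.75$.
So it is negative on the rectangle, and by (\ref{range})
\[
bY^2\le\frac59\left[a^2(1+v)-1\right]\le\frac{5}{9(1+\lambda)}\;.
\]
Third, $J=1+2\lambda+\lambda b(6+3b+2a^2\varrho)\le1+2\lambda+9\lambda b$
and $L^3\ge1+3\lambda b$. Using (\ref{range}) again,
\[
\frac J{L^3}\le3-\frac{2(1-\lambda)}{1+3\lambda b}
\le\frac{2+15\lambda+4\lambda^2}{2+5\lambda}\;.
\]
With these bounds (\ref{contra}) implies
$2-19\lambda+59\lambda^2+35\lambda^3\le0$. This is false, since
$19^2<8\cdot59$.

Thus $q$ increases and reaches $1$ at some $\bar a<a_\dagger$, and
(\ref{criterion}) holds on $[1,\bar a]$.\epf

As an illustration we evaluate the formulas numerically for the example of
Ref.~\onlinecite{CCGR}, namely $c_3=1$, $c_4=0.45$, $T_0=0.653$. There the
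equilibrium states turn marginal at $T_{\rm ag}=0.527$. The typical states
start with $q_*=0.5379$, $\theta_0=0.008$ and $\Sigma_*=0.0169$. They reach
$T=0$ with $\pt=0.716$, $\theta=0.031$ and energy density $-1.2848$.

The threshold states have $h=[f'+(k-1)f/q]/\sqrt{f''}$ at $q=q_m(T)$. At
$T_0$ the typical states lie above them in free energy density, by
$1.2\times10^{-3}$. At $T=0$ the threshold energy is $-1.2830$, so the two
levels have crossed. One can check the crossing without solving
(\ref{traj}). Indeed $e'=\mu/2\ge\sqrt{f''}$, so that
$e(1)\ge W(q_*)+\int_{q_*}^1\sqrt{f''}\approx1.2843$.

\subsection{The case of a weak perturbation}

Let $f(q)=\frac12(q^p+\varepsilon q^r)$ with $r>p\ge3$. We mark the
quantities of the unperturbed model with a superscript $0$, and define
\begin{equation}
\Gamma_{p,r}=\left(\frac{2r}{p}-1\right)^{2/(r-p)}.
\end{equation}

\begin{theorem}\label{thm:weak}
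Fix $0<T_0\le T_d^0$ and put $\hat q=\Gamma_{p,r}\,q_m^0(T_0)$. For all
sufficiently small fixed $\varepsilon>0$ the following holds.

i) If $\hat q>1$, almost all the states at $T_0$ can be followed down to
$T=0$.

ii) If $\hat q<1$, the typical trajectory turns marginal at a temperature
$T_\dagger\in(0,T_0)$, and
$T_\dagger\to(1-\hat q)\sqrt{p(p-1)\hat q^{\,p-2}/2}$ as $\varepsilon\to0$.
For every $T_1\in(T_\dagger,T_0)$ almost all the states can be followed down
to $T_1$. For every $\eta>0$, almost all of them arrive there with
$\theta_N<\eta$ if $T_1$ is close enough to $T_\dagger$.
\end{theorem}

\pf We have $q_m^0\ge(p-2)/(p-1)$. So in the unperturbed model
$\theta_{T_0}'>0$ on $[q_m^0,1)$, and $\Sigma$ is largest at $q_m^0$ only.
Hence every maximizer tends to $q_m^0$ as $\varepsilon\to0$. Near that point
the bracket in (\ref{dSigma}) has derivative close to
$-2(\theta_{T_0}')^2<0$, so $q_*$ is unique. The vanishing of the bracket
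gives $\theta_0=O(\varepsilon)$, because $\alpha'=O(\varepsilon)$.

Put $j=r-p$ and $X=a^j-1$. Then $f'(\pt)/f'(q_0)=a^{p-1}(1+\lambda X)$, with
$\lambda$ of exact order $\varepsilon$. Equations (\ref{red}) make sense for
$q>1$ too, and we study them for $a$ in a large fixed interval $(1,A]$. We
write $\simeq$ when a ratio tends to $1$ uniformly as $\varepsilon\to0$.
Directly from the definitions,
\[
\delta\simeq\lambda jX\;,\quad\dot\kappa\simeq\lambda j^2a^j\;,\quad
R_0\simeq\lambda X^2\;,\quad R_1=O(\lambda X)\;,\quad
R_2\simeq\tfrac12(p-1)(p-2)\;,
\]
and the other $R_i$ are bounded. From (\ref{Mid}),
\begin{equation}\label{Mweak}
M^2\simeq4R_2\lambda\,XX_\dagger+O(\lambda^2)\;,\qquad X_\dagger=2j/p\;,
\end{equation}
where the last term is positive. In particular $R_1/M\to0$.

For $a\le a_\dagger$, (\ref{stab}) gives $v=O(\sqrt\lambda X)$. Hence
$Mv\simeq R_0+R_2v^2$, and so $M^2\ge(4-o(1))R_0R_2$. By (\ref{Mweak}) this
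forces $X\le X_\dagger+o(1)$. Thus $a_\dagger<A$. At $a_\dagger$ we have
$R_2v^2\simeq R_0$, so $M^2\simeq4R_0R_2$, and (\ref{Mweak}) gives
$X\ge X_\dagger-o(1)$. Therefore $a_\dagger^j\to1+2j/p$ and
$q(a_\dagger)\to\hat q$.

It remains to check (\ref{criterion}) on $[1,a_\dagger)$. By (\ref{zeta}),
(\ref{stab}) and (\ref{Mweak}),
\[
\zeta v(M+\kappa)\simeq\frac{2R_2\dot\kappa}{p}\,\frac{Mv}{M^2}
\le\left(\tfrac12+o(1)\right)\lambda ja^jX\;.
\]
On the other hand
$\Phi[k(q)-\kappa]\ge k(q_0a^2)-\kappa\simeq\lambda ja^jX$. So $\dot v\ge0$
by (\ref{vdot}). Next write
\[
B=\left[\kappa-1+\frac{\dot\kappa}{2\kappa}\right]
+\frac{\dot\kappa\tanh\alpha(\pt)/(2\kappa)}{\tanh\vartheta}\;.
\]
The bracket has logarithmic derivative $O(\lambda)$, so it grows by at most
a factor $a$. The numerator of the second term grows by at most a factor
$1+CX$. By (\ref{red}) and $\theta_0=O(\lambda)$,
\[
\tanh^2\vartheta\ge\tanh^2\theta_0+c\lambda X
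\ge(1+c'X/\lambda)\tanh^2\theta_0\;.
\]
For small $\lambda$ the second term therefore never exceeds its initial
value, and $B(a)\le aB(1)$.

In case i) we apply Theorem~\ref{thm:typ} with $\bar q=1$. In case ii) we
apply it with $\bar a$ arbitrarily close to $a_\dagger$, and use
$\theta\to0$ at $a_\dagger$.\epf

For $p=3$ and $T_0=T_d^0$ we have $q_m^0=1/2$. The ratio $\Gamma_{3,r}$
decreases with $r$, and equals $25/9$, $7/3$, $3^{2/3}$, $\sqrt{11/3}$ for
$r=4,5,6,7$. So the typical states reach $T=0$ under a weak perturbation of
order $r\le6$. They turn marginal at a positive temperature under a weak
perturbation of any order $r\ge7$.

\section{Summary and perspectives}\label{sec:end}

We have followed the most numerous states of the spherical multi-$p$-spin
model over a finite range of temperatures. (i) A state of any class moves
according to Eqs.~(\ref{traj}), with overwhelming conditional probability,
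as long as their solution is regular. (ii) In every $3+4$ model almost all
the states present at any $T_0\le T_d$ reach $T=0$ with a gap. The loss of
stability found in Ref.~\onlinecite{CCGR} thus concerns an exponentially
small fraction of them. (iii) Under a weak $r$-spin perturbation of the
$p$-spin model, $r>p\ge3$, the self-overlap of a typical state can grow by a
factor close to $\Gamma_{p,r}$ before the state turns marginal.

Our method stops at marginality, so we do not know whether a branch ends at
$T_\dagger$ or continues as a marginal minimum. Nor have we classified the
mixtures for which Theorem~\ref{thm:34} holds. Finally, the results concern
the landscape and not the Langevin dynamics. In the example above the
fragile states lead to stable minima below the threshold, and it would be
interesting to know whether any cooling can capture one of them.

\appendix

\section{Proof of Theorem~\ref{thm:follow}}\label{app:follow}

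We slice the space into bands around $x_0$, as in
Refs.~\onlinecite{SubagGibbs,BSZ}. Each band met by the trajectory carries a
spherical model in a strong field. The landscape of such a model is known to
be trivial \cite{BCNS,HS}. We quote only its ground state energy
\cite{CS,BCNS}, and prove the uniform concavity that we need.

\medskip\noindent
{\it Let a centred Gaussian field on the unit sphere of $\mathbb R^n$ have
covariance $\xi(u\cdot u')/n$, where $\xi$ is a polynomial with nonnegative
coefficients and $\xi''(1)<\xi'(1)$. Then its expected maximum tends to
$\sqrt{\xi'(1)}$.}
\medskip

In the references the linear term is a deterministic field. The two forms
are equivalent by rotation invariance and concentration of the norm. The
convergence is locally uniform in $\xi$, since the expected maximum is
equicontinuous in the coefficients. All the other estimates below are
quantitative, which gives the uniformity claimed in the theorem.

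{\it The bands.} Let $\hat h$ be the field conditioned only on the vanishing
of the tangential gradient at $x_0$. By Gaussian regression the field of the
class can be realized as
\[
h(x)=\hat h(x)+W(\pt)+Z_1f(\pt)+Z_2\,\pt f'(\pt)\;,
\]
where $Z_1,Z_2$ are centred Gaussians of variance $O(1/N)$. The regression
terms have bounded derivatives w.o.p., so $\mathcal K$ still holds w.o.p.,
with a larger constant.

The band $(\pt,q)$ consists of the points $x=\pt x_0/q_0+su$, where
$s^2=q-\pt^2/q_0$ and $u$ is a unit vector orthogonal to $x_0$. On it
$\hat h$ has covariance $\xi(u\cdot u')/N$, with
\[
\xi(t)=f(\pt^2/q_0+s^2t)-s^2t\,f'(\pt)^2/f'(q_0)\;.
\]
The coefficients of $\xi$ are nonnegative by (\ref{CS}). With
$D=f'(q)-f'(\pt)^2/f'(q_0)$ we have $\xi'(1)=s^2D$ and $\xi''(1)=s^4f''(q)$.

Let $\mathcal R$ be the open region where $\pt>0$, $s>0$, $q<2$ and
$s^2f''(q)<D$. On the trajectory $s^2=\chi^2D$ and $\theta>0$, so it lies in
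$\mathcal R$ for $q>q_0$. In $\mathcal R$ we have $s^2<q/k(q)<q/2$, hence
$s^2<\pt^2/q_0$. It follows that $\xi$ is convex on $[-1,1]$. Let
$V_N(\pt,q)$ be the maximum of $h$ on the band. By the quoted result its
mean tends to
\[
V(\pt,q)=W(\pt)+s\sqrt D\;.
\]

{\it Two points on a band.} Consider pairs $(u_1,u_2)$ with a fixed Gram
matrix $Q$, where $Q_{12}=t$. We compare $\hat h(u_1)+\hat h(u_2)$ with
$g_1\cdot u_1+g_2\cdot u_2$. Here the coordinates of $(g_1,g_2)$ are
independent centred Gaussian pairs with covariance $\xi'(Q_{ij})/N$. For two
pairs with cross overlaps $P_{ij}$, convexity gives
\[
\sum_{ij}\left[\xi(Q_{ij})-\xi(P_{ij})\right]
\le\sum_{ij}\xi'(Q_{ij})(Q_{ij}-P_{ij})\;.
\]
So the linear process has the larger increments. By the Sudakov--Fernique
inequality \cite{AT},
\[
\E\max\,[\hat h(u_1)+\hat h(u_2)]
\le\sum_\pm\sqrt{(1\pm t)(\xi'(1)\pm\xi'(t))}
=2\sqrt{\xi'(1)}\,\cos(\phi-\psi)\;,
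\]
where $t=\cos2\phi$, $\xi'(t)/\xi'(1)=\cos2\psi$ and
$\phi,\psi\in[0,\pi/2]$. Since $\xi'(1)-\xi'(t)\le\xi''(1)(1-t)$, we have
$\sin\psi\le\sqrt{\xi''(1)/\xi'(1)}\,\sin\phi$. Also
$2\sin\phi=|u_1-u_2|$. The bound is therefore at most
$2\sqrt{\xi'(1)}-c|u_1-u_2|^2$.

Fix a compact subset of $\mathcal R$. We apply Gaussian concentration on a
finite net of values $(\pt,q,t)$, and use $\mathcal K$ in between. For every
$\eta>0$, w.o.p., on all bands of the compact set and for all $x,x'$ in the
same band,
\begin{equation}\label{growth}
|V_N-V|\le\eta\;,\qquad h(x)+h(x')\le2V_N-c|x-x'|^2+\eta\;.
\end{equation}
The constant $c$ here does not depend on $\eta$.

Let $x$ be a maximizer, and take $|x-x'|=\eta^{1/3}$ in (\ref{growth}).
Taylor's formula shows that the Hessian of $h$ along the band at $x$ is at
most $-2c+C\eta^{1/3}$. For small $\eta$, $h$ is then uniformly concave on a
cap of fixed radius around $x$. By (\ref{growth}) every maximizer lies in
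this cap. So the maximizer $X(\pt,q)$ is unique. By the implicit function
theorem $X$ and $V_N$ are smooth, with derivatives bounded independently of
$N$ and $\eta$. Interpolating between these bounds and $|V_N-V|\le\eta$, we
find that $V_N$ is w.o.p.\ arbitrarily close to $V$ in $C^2$ on compact
subsets of $\mathcal R$.

{\it The branch away from $q_0$.} The point $X(\pt,q)$ is critical on its
sphere exactly when $\partial_{\pt}V_N=0$, and then $\mu=2\partial_qV_N$.
The second of Eqs.~(\ref{traj}) says that $\chi=s/\sqrt D$. With this value
the first one is $\partial_{\pt}V=0$, while $V=e$ and
$2\partial_qV=1/\chi+\chi f''(q)$. A nonzero Jacobian means that
$\partial_{\pt}^2V\ne0$.

Fix a small $\tau>0$. For $q\in[q_0+\tau,\bar q]$, the function
$\partial_{\pt}V_N$ has w.o.p.\ a simple zero $\pt_N(q)$ close to $\pt(q)$.
This gives a smooth curve of critical points $\tilde x(q)=X(\pt_N(q),q)$.
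Its overlap, energy and multiplier are uniformly close to those of the
trajectory.

{\it Joining it to $x_0$.} The tangential block of $\nabla^2h(x_0)$ is a GOE
matrix with edge below $\mu_0$. So w.o.p.\ the gap at $x_0$ is bounded below
\cite{AGZ}. On $\mathcal K$ there are then constants $r_1,\tau_1>0$ such
that, for $q\in[q_0,q_0+\tau_1]$, the sphere carries exactly one critical
point within distance $r_1$ of $x_0$. These points form a branch $x(q)$ with
gap bounded below.

Now $|\tilde x(q)-x_0|^2=q+q_0-2\pt_N(q)$. After decreasing $\tau_1$,
independently of $\tau$, this is less than $r_1^2$ on
$[q_0+\tau,q_0+\tau_1]$. So $\tilde x=x$ there. Since $x(q)$ is a local
maximum on its sphere, $\partial_{\pt}^2V$ is negative there. It does not
vanish, so it is negative along the whole trajectory.

The Hessian of $h$ on the sphere at $\tilde x(q)$ is bounded. Its block
along the band is uniformly negative, and so is the Schur complement
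$\partial_{\pt}^2V_N$. Taking $\tau=\tau_1/2$, we obtain a branch on
$[q_0,\bar q]$ with gap at least a constant $\gamma$. By the implicit
function theorem its derivatives up to third order are bounded.

Finally we repeat the argument with $\tau$ arbitrarily small. On
$[q_0,q_0+\tau]$ both the branch and the trajectory move by $O(\tau)$. This
gives uniform closeness on all of $[q_0,\bar q]$, and interpolation gives
closeness in $C^2$.\epf

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

We use the second moment method of Refs.~\onlinecite{SubagCount,BSZ},
followed by concentration as in Ref.~\onlinecite{Frieze}. Rescale so that
$q=1$ and $f'(1)=1$. Then $f''(1)=k=e^{2\alpha}$ and
$\mu^2=4k\cosh^2\theta$. On $\mathcal K$ let $Z$ count the critical points
with parameter in $[\theta,\theta+\eta]$ and gap at least
$\sqrt k(\cosh\theta-1)$. Outside $\mathcal K$ set $Z=0$.

Conditionally on a critical point in this range, the gap condition and
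$\mathcal K$ hold with probability tending to one. The semicircle law then
gives the determinant the rate in (\ref{det}). So
$\E Z=e^{N\Sigma+o(N)}$, with $\Sigma=\Sigma(q,\theta)$. The counted points
are separated by a distance independent of $N$ and $\eta$. Hence, for some
$t_0<1$, at most $2Z$ ordered pairs have an overlap $t$ with $|t|>t_0$.

Let $x\cdot x'=t$ with $|t|\le t_0$. The two gradients are jointly
nondegenerate, since a form of degree at least $3$ can have arbitrary
gradients at two linearly independent points. The blocks of the Hessians
orthogonal to $x$ and $x'$ are independent of the gradients, so (\ref{det})
applies to both determinants. Put
\[
\rho=f'(t)\;,\qquad K=\frac{1-\rho^2}{1-t^2}=e^{2\ell}\;.
\]
Relative to two independent points, the volume of pairs and the density of
the gradient components orthogonal to $x,x'$ contribute the rate $-\ell$.

For the components in the plane of $x,x'$ we test the linear form
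$w\cdot\nabla h(x)+w'\cdot\nabla h(x')$. Here $w,w'$ lie in the plane, with
$w\cdot x=w'\cdot x'=1$ and $w\cdot x'=w'\cdot x=z$. The form must equal
$2\mu+O(\eta)$, and its variance is $2S(z)/N$ with
\[
S(z)=k+\frac{(1-t\rho)(1+z^2)-2z(t-\rho)}{1-t^2}+f''(t)z^2\;.
\]
By the two-point Kac--Rice formula, the mean number of pairs at overlap $t$
therefore has rate at most $2\Sigma+\Delta(t)+O(\eta)$, where
\[
\Delta(t)=-\ell+\mu^2\left[\frac1{1+k}-\frac1{\min_zS}\right].
\]
This function is continuous and vanishes at $t=0$.

Let $0<t<1$, and put $u=\rho/t<1$ and $E=t^2(1-u)/(1-t^2)$. Then
$K=1+(1+u)E$. Since $k(\cdot)$ increases, $f''(t)\le ku$. Hence
\[
\min_zS\le k+1+E-\frac{E(1+E-u)}{1+E+ku}=(1+k)\,\frac{K+ku}{1+E+ku}\;.
\]
Using $(1+u)(K+ku)\ge4u\sqrt{Kk}$, we get
\[
\Delta\le-\ell+\frac{4k\cosh^2\theta}{1+k}\,\frac{u(K-1)}{(1+u)(K+ku)}
\le-\ell+\cosh^2\theta\,\frac{\sinh\ell}{\cosh\alpha}\;.
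\]
Jensen's inequality gives $\rho\ge t^k$, so $1\le K\le k$ and
$0\le\ell\le\alpha$. By convexity $\sinh\ell\le(\ell/\alpha)\sinh\alpha$.
Comparing with (\ref{Sigma}), and using $\theta\le\sinh\theta\cosh\theta$,
\[
\Delta\le-\frac\ell\alpha\left(\alpha-\cosh^2\theta\tanh\alpha\right)
\le-\frac\ell\alpha\,\Sigma\le0\;.
\]

Negative overlaps need no computation. The overlaps of all ordered pairs sum
to a squared norm, so at least $Z^2\eta/(1+\eta)$ pairs have $t\ge-\eta$.
For these pairs $\Delta$ is at most a quantity that vanishes with $\eta$. By
the Paley--Zygmund inequality, for any $\eta'>0$ we can choose $\eta$ so
that $\Prob(Z\ge\frac12\E Z)\ge e^{-\eta'N}$ for large $N$.

Fix a small $\epsilon'>0$ and take $\eta'=\epsilon'^2/8$. By Gaussian
isoperimetry, the couplings $G$ are w.o.p.\ within Euclidean distance
$\epsilon'\sqrt N$ of couplings for which $Z\ge\frac12\E Z$. The two fields
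then differ by $O(\epsilon')$ in $C^2$. By the gap condition each counted
point persists as a critical point of our field, and its position and
multiplier change by $O(\epsilon')$. For small $\epsilon'$ the points stay
distinct, and the lemma follows.\epf

\end{document}
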